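# Bounding the Break Points of Mixed-Integer Bellman Functions by a Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, the optimal value of a bounded mixed 0-1 linear program is studied as a function of the budget. For an arbitrary normalized system of inequalities, this function is shown to have polynomially many break points in expectation if the profits, the costs and the right-hand side are independently perturbed, with bounded unimodal densities. None of the three perturbations can be omitted, and the bound does not extend to all higher moments. For the project investment problem, random profits alone suffice, and the graphical algorithm runs in expected polynomial time, independently of the budget.

## 1 Introduction

In the Project Investment Problem, a budget $A$ is divided among $n$ projects so as to maximize the total profit. Project $j$ returns $f_j(x_j)$ for an integer amount $x_j$, where $f_j$ is piecewise linear with $k_j$ pieces. Let $K=\sum k_j$. The graphical algorithm (GrA) of Gafarov, Dolgui, Lazarev and Werner [1], which builds on [2], stores each Bellman function as a list of linear pieces. Its running time is therefore governed by the number of break points, which is exponential in the worst case.

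We ask how large this number typically is, and we do so for the general problem

$$
\begin{aligned}
F(t)=\max\quad & c\cdot x+g\cdot y\\
\text{s.t.}\quad & w\cdot x+v\cdot y\le t,\\
& Mx+h(y)\le b,\\
& 0\le x\le u(y),\quad y\in Y .
\end{aligned}\tag{1}
$$

There are $m$ continuous variables, $r$ binary variables and $q$ rows, and we put $N=m+r$. The matrix $M\in[-1,1]^{q\times m}$, the set $Y\subseteq\{0,1\}^r$ and the maps $h:Y\to\mathbb R^q$ and $u:Y\to\{0,1\}^m$ are arbitrary. We call $(c,g)$ the *profits* and $(w,v)$ the *costs*.

Let $B(F)$ be the number of break points of $F$. The nondominated set of the biobjective problem of maximizing profit and minimizing cost lies on the graph of $F$, and it consists of $O(B(F))$ segments and isolated points. Computing and storing such sets is a subject in its own right [3].

Two special cases have been studied with perturbed data. Without continuous variables, $B(F)$ counts Pareto optima. Beier and Vöcking [4] proved a polynomial expected bound for the knapsack problem. For arbitrary $Y$ and arbitrary costs, the bound $O(r^2\phi)$ holds if the profits are independent with densities at most $\phi$ on $[0,1]$ [5]. Further objectives and all constant moments are treated in [6, 7, 8]; see [9] for a survey.

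Without binary variables, the graph of $F$ comes from a planar projection of a polytope, and it can have exponentially many pieces [10]. Spielman and Teng [11] proved a polynomial expected bound for a perturbed matrix. Kelner and Spielman [12] and Bach et al. [13] perturb the right-hand side and the objective instead, under geometric assumptions on the polytope.

We know of no polynomial bound for general mixed-integer programs, and the two kinds of results do not simply combine. There are exponentially many polytopes, one for each $y$. Those which appear in $F$ are selected by the same random numbers that ought to make them simple. The binary variables can even read the digits of the noise and cancel it.

Let $\phi\ge1$. A random variable is called *$\phi$-smooth* if it has a unimodal density bounded by $\phi$, such as the uniform density on an interval of length $1/\phi$. Our main result is Theorem 2: if the entries of $b,c,g,w,v$ are independent and $\phi$-smooth, and the profits and costs lie in $[-1,1]$, then

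$$
\mathbb E\,B(F)=O\big(qN^{15/2}\phi^{7/2}\big).
$$

The matrix and the bounds on the variables are not perturbed, and no condition on subdeterminants or degeneracy is needed. In contrast to the binary case, the bound fails if only one objective is perturbed together with $b$, and higher moments can be exponential (Theorem 4). For structured problems, less noise is enough (Theorems 1 and 3).

Section 2 collects three facts about random data. Section 3 analyzes the GrA, and Section 4 proves the bounds for mixed-integer programs. Section 5 gives the example behind the negative results.

## 2 Bellman function with random data

For $y\in Y$, the *slice* $P_y$ is the polytope of all $x$ satisfying the last two lines of (1). Let $F_y(t)$ be the optimum of (1) with $y$ fixed, the maximum of the empty set being $-\infty$. If $P_y\neq\emptyset$, then $F_y$ is finite on a closed half-line, and there it is continuous, concave, non-decreasing and piecewise linear. The function $F=\max_yF_y$ is non-decreasing and right-continuous.

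A *break point* is a point at which a function is finite but is not affine on any neighborhood. A function *changes sign* at a point if it is positive immediately on one side and negative immediately on the other. The first lemma is a case of Banach's indicatrix formula.

**Lemma 1** *Let $D$ be a real function on an interval with finitely many linear pieces, jumps being allowed, and with total variation $V$. If $X$ has a density bounded by $\phi$, then $D-X$ has at most $\phi V$ sign changes in expectation.*

**Proof.** A piece or a jump causes at most one sign change, and only if $X$ lies between its two end values. This has probability at most $\phi$ times the distance between these values. Now sum over all pieces and jumps. $\square$

The next lemma is the bound of [5] in a form that allows continuous variables.

**Lemma 2** *Let $F_y=\hat F_y+g\cdot y$, where the $\hat F_y$ are fixed functions of the type described above and the $g_i$ are independent with densities at most $\phi$. Suppose that, for every value of $g$, the finite values of all $F_y$ lie in an interval of length $R$. Then almost surely the maximizer $y$ is unique for all but finitely many $t$ with $F(t)>-\infty$. The number $C$ of points at which it changes satisfies $\mathbb E\,C\le r(1+2\phi R)$.*

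**Proof.** For $y\ne y'$, the variable $g\cdot(y-y')$ has a density. Hence almost surely $F_y$ and $F_{y'}$ do not take equal finite values on a whole interval, which gives the first claim.

Fix $i$ and all entries of $g$ except $g_i$. Let $F^0$ be the maximum of the $F_y$ with $y_i=0$, and let $F^1+g_i$ be the maximum of those with $y_i=1$. Both $F^0$ and $F^1$ are non-decreasing and independent of $g_i$. On the half-line where both are finite, $F^0-F^1$ thus has variation at most $2R$.

The coordinate $y_i$ of the maximizer can change only at the left end of this half-line or where $F^0-F^1-g_i$ changes sign. Apply Lemma 1 and sum over $i$. $\square$

Call $y$ *active* if $F_y(t)=F(t)>-\infty$ for some $t$. A break point of $F$ at which the maximizer does not change is a break point of an active $F_y$. Therefore, almost surely,

$$
B(F)\le C+\Psi,\qquad\text{where}\quad \Psi=\sum_{y\text{ active}}B(F_y).\tag{2}
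$$

To bound $\Psi$, we compare a density with its translates, a device familiar from analyses of the simplex method such as [13].

**Lemma 3** *Let $X\in\mathbb R^k$ have independent $\phi$-smooth entries, and let $\eta>0$. There is a vector $\tilde X$ with independent entries, whose densities are at most $\phi$ and whose supports lie within distance $\eta$ of the original ones, such that*

$$
\mathbb E\,\psi(X)\le e^{2k\eta\phi}\;\mathbb E\,\psi(\tilde X+s)
$$

*for every measurable $\psi\ge0$ and every $s$ with $\|s\|_\infty\le\eta$. The vector $s$ may be random and independent of $\tilde X$.*

**Proof.** Let $f$ be the density of an entry and $\mu$ its mode. Put $\tilde f(z)=\sup_{|s|\le\eta}f(z+s)$. This function is at most $f(z+\eta)$ for $z<\mu-\eta$, at most $f(z-\eta)$ for $z>\mu+\eta$, and at most $\phi$ everywhere. Hence $1\le\int\tilde f\le1+2\eta\phi$.

Give the corresponding entry of $\tilde X$ the density $\tilde f/\int\tilde f$. The claim follows by multiplying the inequalities $f(z)\le\tilde f(z-s_i)$ over all entries. $\square$

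## 3 Graphical algorithm

We consider the investment problem with non-decreasing functions $f_j$, $f_j(0)=0$, and integer break points $0=t_j^0<\dots<t_j^{k_j}=A$. As only integer amounts are invested, a jump can be replaced by a piece of length one, which at most doubles $K$. So we assume that each $f_j$ is continuous.

For real $t\ge0$, let

$$
G(t)=\max\Big\{\sum_j f_j(x_j):\ \sum_j x_j\le t,\ x_j\in[0,A]\Big\}.
$$

Choosing one piece of each project leaves a linear program over a box with one further constraint. Hence there is an optimal solution with at most one $x_j$ strictly inside a piece, and if there is such an $x_j$, the budget is exhausted. For integer $t$, this solution is integral, so $G(A)$ is the required optimum. The function $G$ is continuous, and each of its slopes is zero or a slope of some $f_j$.

Let $G^\circ$ be defined like $G$, but with every $x_j$ restricted to the break points $t_j^k$.

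**Lemma 4** *If $G^\circ$ has $J$ jumps in $(0,\infty)$, then $B(G)\le(K+1)(J+1)$.*

**Proof.** Let $t>0$ be a point at which the slope of $G$ decreases. Suppose that an optimal solution for $t$ has a coordinate strictly inside a piece of slope $a$. Moving this coordinate gives $G(t\pm\varepsilon)\ge G(t)\pm a\varepsilon$ for small $\varepsilon>0$, which contradicts the decrease. Thus $G^\circ(t)=G(t)$.

The left slope at $t$ is positive, so $G^\circ(t')\le G(t')<G(t)$ for all $t'<t$. Hence the step function $G^\circ$ jumps at $t$.

The slope of $G$ therefore decreases at most $J$ times. Between two such points it increases through at most $K+1$ different values. $\square$

We describe the GrA of [1] in terms of the invested amount, and we keep intersection points exact instead of rounding them. Let $G_{j,k}$ be the function $G$ for the projects $1,\dots,j$ under the restriction $x_j\le t_j^k$. Put $G_j=G_{j,k_j}$.

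**Graphical algorithm**

1. Set $G_0:=0$.
2. FOR $j:=1$ TO $n$, set $G_{j,0}:=G_{j-1}$, and FOR $k:=1$ TO $k_j$ DO

   2.1. Construct $\Phi(t)=\max\{f_j(x)+G_{j-1}(t-x):\ t_j^{k-1}\le x\le\min(t_j^k,t)\}$.

   2.2. Construct $G_{j,k}=\max\{G_{j,k-1},\Phi\}$ and join adjacent pieces on the same line.
3. Return $G=G_n$.

After a linear term is subtracted, Step 2.1 is a maximum over a sliding window. This maximum is attained at an end of the window or at a break point inside it. Each break point enters and leaves the window once, so a monotone queue gives the running time $O(B(G_{j-1}))$, as in [1, Lemma 2]. Step 2.2 is linear in the lengths of its two lists.

Intermediate functions can be much larger than the final one [14], so all of them have to be bounded.

**Theorem 1** *Let $A$ and the break points $t_j^k$ be arbitrary. Suppose that every piece is either flat or has a random rise $f_j(t_j^k)-f_j(t_j^{k-1})\in[0,1]$, and that these rises are independent with densities at most $\phi$. Then $\mathbb E\,B(G)=O(\phi K^3)$, and the GrA constructs $G$ with $O(\phi K^4)$ expected arithmetic operations.*

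**Proof.** For a solution consisting of break points, let the binary vector $y$ record which random pieces it uses. Its profit is $g\cdot y$, where $g$ is the vector of rises. Put $\hat F_y(t)=0$ if the pattern $y$ can be realized with the budget $t$, and $\hat F_y(t)=-\infty$ otherwise.

Then $G^\circ=\max_y(\hat F_y+g\cdot y)$, and every jump in $(0,\infty)$ is a change of the maximizer. Lemma 2 gives $\mathbb E\,J\le K(1+2\phi K)$, and Lemma 4 yields the first claim.

Each $G_{j,k}$ belongs to an instance of the same kind, in which the excluded pieces are flat. So each of the $K$ iterations takes $O(\phi K^3)$ expected time. $\square$

## 4 A polynomial bound for mixed-integer programs

Lemma 4 relies on the small number of possible slopes, whereas a slice of (1) can have exponentially many. We proceed in two stages. First, we find a short list that contains all active vectors but does not depend on a certain part of the randomness. Then we use that part to bound the break points of each slice on the list.

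We assume $m,r,q\ge1$, adding a dummy variable or row if necessary, and we put

$$
\delta=\frac1{r\phi},\qquad \gamma=\frac{\delta}{4m}.
$$

Let $d\in\{1,2\}$. For $y\in Y$ and $\beta$ in some interval, let $Z_y(\beta)\subseteq[-2m,2m]^d$ be a possibly empty set which grows with $\beta$. All such families below are semialgebraic, so the events considered are measurable.

Given a $d\times r$ matrix $\Gamma$, call $y$ a *candidate* if there are $\beta$ and $z\in Z_y(\beta)$ such that no $y'\in Y$ and $z'\in Z_{y'}(\beta)$ satisfy

$$
z'+\Gamma y'>z+\Gamma y+\delta\mathbf 1\quad\text{in every coordinate.}
$$

The following lemma has the same form as the bound of Brunsch and Röglin [8] for Pareto optima. Here it is essential that nearly optimal vectors are counted as well.

**Lemma 5** *If the entries of $\Gamma$ are independent, $\phi$-smooth and in $[-1,1]$, then the expected number of candidates is $O((Nr\phi)^d)$.*

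**Proof.** Consider the grid $\delta\mathbb Z^d\cap[-3N-1,3N+1]^d$, which has $O((Nr\phi)^d)$ points. Say that $y$ *owns* a grid point $a$ under a matrix $\Gamma'$ if, for some $\beta$, it is the only vector in $Y$ for which $Z_y(\beta)+\Gamma'y$ contains a point $\ge a$. Since the sets grow with $\beta$, a grid point has at most one owner under a given matrix.

Let $\Delta_y$ be the matrix each of whose rows is $2\delta(2y-\mathbf 1)$. Suppose that $y$ is a candidate for $\Gamma'-\Delta_y$, with witnesses $\beta$ and $z$, where the entries of $\Gamma'$ lie in $[-3,3]$. For $y'\neq y$, we have $(2y-\mathbf 1)\cdot(y-y')\ge1$. Adding $\Delta_y$ to the matrix therefore gives $y$ an advantage of at least $2\delta$ over $y'$ in each coordinate.

Consequently, every point of $Z_{y'}(\beta)+\Gamma'y'$ has a coordinate that is at least $\delta$ below the same coordinate of $z+\Gamma'y$. So, under $\Gamma'$, the vector $y$ owns the grid point obtained by rounding $z+\Gamma'y$ down.

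Apply Lemma 3 with $\eta=2\delta$ and $s=-\Delta_y$. The matrix $\tilde\Gamma$ has entries in $[-3,3]$ and does not depend on $y$. We get

$$
\Pr[y\text{ is a candidate for }\Gamma]\le e^{4d}\,\Pr[y\text{ owns a grid point under }\tilde\Gamma].
$$

Summed over $y$, the probabilities on the right give at most the number of grid points. $\square$

Next, we bound the length of a parametric path. The idea of counting vertices by comparing a length with the noise in the right-hand side goes back to [12].

**Lemma 6** *Let $Q\subseteq[-\frac14,\frac54]^m$ be a non-empty polytope. Let $c^0$ and $c^1$ be independent and uniform on cubes of side $2\gamma$ in $[-\frac32,\frac32]^m$. Let $x^Q(\lambda)$ maximize $c^\lambda\cdot x$ over $Q$, where $c^\lambda=(1-\lambda)c^0+\lambda c^1$ and $0\le\lambda\le1$. Almost surely, $x^Q(\lambda)$ is unique for all but finitely many $\lambda$. With these values of $\lambda$ left out, each coordinate of $x^Q$ has expected total variation at most*

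$$
\Lambda:=3\sqrt{m/\gamma}=6m\sqrt{r\phi}.
$$

**Proof.** Almost surely, $c^0$ takes different values at different vertices of $Q$. Two vertices then tie for at most one $\lambda$, which proves the first claim.

Let $H$ be the convolution of the support function $z\mapsto\max_{x\in Q}z\cdot x$ with a smooth probability density supported in a ball of radius $\varepsilon$ around the origin. Then $H$ is smooth and convex, and $\nabla H$ takes values in $Q$. Put $a=c^1-c^0$. As $\nabla^2H$ is positive semidefinite,

$$
\Big|\frac{d}{d\lambda}\,\partial_jH(c^\lambda)\Big|\le\big(\partial_{jj}H(c^\lambda)\big)^{1/2}\big(a^{T}\nabla^2H(c^\lambda)\,a\big)^{1/2}.\tag{3}
$$

For fixed $\lambda$, the entries of $c^\lambda$ are independent and have densities at most $1/\gamma$. The integral of $\partial_{jj}H\ge0$ along a line in direction $j$ is at most $3/2$. Hence $\mathbb E\,\partial_{jj}H(c^\lambda)\le3/(2\gamma)$. Moreover,

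$$
\int_0^1a^{T}\nabla^2H(c^\lambda)\,a\;d\lambda=a\cdot\big(\nabla H(c^1)-\nabla H(c^0)\big)\le 3m\cdot\tfrac32 .
$$

By (3) and the Cauchy–Schwarz inequality, the expected variation of $\lambda\mapsto\partial_jH(c^\lambda)$ is at most $\sqrt{27m/(4\gamma)}\le\Lambda$.

If $x^Q(\lambda)$ is unique, then $\nabla H(c^\lambda)=x^Q(\lambda)$ for all small $\varepsilon$. So the variation of $x^Q_j$ is at most the lower limit of these variations as $\varepsilon\to0$. Fatou's lemma completes the proof. $\square$

**Theorem 2** *In problem (1), let the entries of $b,c,g,w,v$ be independent and $\phi$-smooth, and let those of $c,g,w,v$ lie in $[-1,1]$. Then*

$$
\mathbb E\,B(F)=O\big(q\,m^3r^{5/2}N^2\phi^{7/2}\big)=O\big(qN^{15/2}\phi^{7/2}\big).
$$

**Proof.** Lemma 2, applied for fixed $b,c,w,v$, gives $\mathbb E\,C\le r(1+2\phi N)$. By (2), it remains to bound $\mathbb E\,\Psi$.

*Step 1: splitting the noise.* Let $\xi$ be uniform on $[-\theta,\theta]^m$, where $\theta=1/(4mq\phi)$. Let $\zeta^0$ and $\zeta^1$ be uniform on $[-\gamma,\gamma]^m$. Apply Lemma 3 to $b$ with $\eta=m\theta$, and to $(c,w)$ with $\eta=\gamma$. At the price of a factor $e^{3/2}$ in $\mathbb E\,\Psi$, we may assume that

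$$
b=\tilde b-M\xi,\qquad c=\tilde c+\zeta^0,\qquad w=\tilde w+\zeta^1,
$$

where $\tilde b,\tilde c,\tilde w,\xi,\zeta^0,\zeta^1,g,v$ are independent. The entries of $\tilde b$ are independent with densities at most $\phi$, and those of $\tilde c$ and $\tilde w$ lie in $[-\frac54,\frac54]$.

Now translate the variable $x$ by $\xi$. This shifts all profits and all costs by constants and leaves $\Psi$ unchanged. The slices become

$$
P_y=\{x:\ Mx+h(y)\le\tilde b,\ \ \xi\le x\le\xi+u(y)\}\subseteq[-\tfrac14,\tfrac54]^m .
$$

We fix $\tilde c$ and $\tilde w$ for the rest of the proof.

*Step 2: break points and tight constraints.* For a non-empty slice $P_y$, let $x(\lambda)$ maximize $((1-\lambda)c-\lambda w)\cdot x$ over $P_y$. Almost surely, $x(\lambda)$ is a unique vertex for all but finitely many $\lambda\in[0,1]$.

For each break point $t$ of the concave function $F_y$, there is an open interval of values $\lambda$ on which $(x(\lambda),y)$ has cost $t$. Hence $B(F_y)$ is at most one plus the number of moves of $x(\lambda)$.

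A vertex is determined by its tight constraints. So, in every move, some row or some bound changes from slack to tight. We count these events separately for each row and each variable.

*Step 3: active vectors are candidates.* Let $\Gamma$ have the rows $g$ and $-v$, and put $p(x)=(\tilde c\cdot x,-\tilde w\cdot x)$. For $x\in[-\frac14,\frac54]^m$, we have $p(x)\in[-2m,2m]^2$. Each coordinate of $p(x)$ differs from that of $(c\cdot x,-w\cdot x)$ by at most $\frac54m\gamma<\delta/2$.

If $y$ is active, there is $x^*\in P_y$ such that no feasible solution has both a larger profit and a smaller cost than $(x^*,y)$. Therefore,

$$
\text{no feasible }(x',y')\text{ satisfies}\quad p(x')+\Gamma y'>p(x^*)+\Gamma y+\delta\mathbf 1.\tag{4}
$$

Write $\bar C=O((Nr\phi)^2)$ for the bound of Lemma 5 with $d=2$.

*Step 4: row $i$.* Fix $\xi$ and all entries of $\tilde b$ except $\tilde b_i$. Let $Z_y(\beta)$ be the image under $p$ of the slice of $y$ with $\tilde b_i$ replaced by $\beta$. These sets grow with $\beta$, and by (4) every active vector is a candidate. The expected number of candidates is at most $\bar C$. The set of candidates is determined by $\Gamma$ and the fixed data, so it is independent of $\tilde b_i,\zeta^0,\zeta^1$.

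Fix $\Gamma$ and a candidate $y$. Let $Q$ be its slice with row $i$ deleted; if $Q$ is empty, there is nothing to count. Take the path $x^Q$ of Lemma 6 with $c^0=c$ and $c^1=-w$, and put

$$
D(\lambda)=(Mx^Q(\lambda))_i+h_i(y).
$$

Consider a value $\lambda$ at which both maximizers are unique.

- If $D(\lambda)<\tilde b_i$, then $x(\lambda)=x^Q(\lambda)$, and row $i$ is slack.
- If $D(\lambda)>\tilde b_i$, then row $i$ is tight at $x(\lambda)$. Otherwise a small step towards $x^Q(\lambda)$ would be feasible and improving.

Equality occurs with probability zero, since $Q$ has finitely many vertices and does not depend on $\tilde b_i$.

Thus row $i$ becomes tight only where $D-\tilde b_i$ changes sign. By Lemmas 1 and 6, this happens at most $\phi m\Lambda$ times in expectation. Over all active slices and all rows, the expected number of these events is at most $q\phi m\Lambda\bar C$. We have also shown that the expected number of active vectors is at most $\bar C$.

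*Step 5: the bounds on $x_j$.* If $u_j(y)=0$, both bounds are always tight. So only vectors with $u_j(y)=1$ have to be considered. Fix $\tilde b$ and all entries of $\xi$ except $\xi_j$.

For these vectors and $|\beta|\le\frac14$, define two families by replacing the bounds on $x_j$ in $P_y$ with

$$
-\beta\le x_j\le\tfrac12\qquad\text{and with}\qquad\tfrac12\le x_j\le1+\beta,
$$

respectively, and taking images under $p$. Both families grow with $\beta$ and do not depend on $\xi_j$. At $\beta=-\xi_j$ and $\beta=\xi_j$, respectively, they come from two halves of $P_y$.

The point $x^*$ of an active vector lies in one of these halves. By (4), the vector is then a candidate for the corresponding family. The union of the two candidate sets has expected size at most $2\bar C$ and is independent of $\xi_j,\zeta^0,\zeta^1$.

Fix $\Gamma$ and a vector $y$ in this union. Let $Q$ be its slice with the bounds on $x_j$ replaced by $-\frac14\le x_j\le\frac54$. As in Step 4, the lower bound is tight at $x(\lambda)$ exactly when $x_j^Q(\lambda)<\xi_j$, and the upper bound is tight exactly when $x^Q_j(\lambda)>\xi_j+1$.

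The density of $\xi_j$ is $2mq\phi$. By Lemmas 1 and 6, the two bounds become tight at most $4mq\phi\Lambda$ times in expectation. Over all active slices and all $j$, the expected number of these events is at most $8m^2q\phi\Lambda\bar C$.

Adding the contributions, we obtain

$$
\mathbb E\,\Psi\le e^{3/2}\,\bar C\,\big(1+q\phi m\Lambda+8m^2q\phi\Lambda\big)=O\big(q\,m^3r^{5/2}N^2\phi^{7/2}\big).\qquad\square
$$

Theorem 2 does not allow fixed equations in the continuous variables, such as flow conservation. For such problems, the same method shows that a bound for single slices under random profits carries over to their union.

**Theorem 3** *Let the slices $P_y\subseteq[0,1]^m$ be arbitrary fixed polytopes, and let the costs be arbitrary. Let the entries of $c$ and $g$ be independent, $\phi$-smooth and in $[-1,1]$, with $c\in I^m$ for an interval $I\subseteq[-1,1]$ of length at least one. Suppose that $S\ge1$ and that $\mathbb E\,B(F_y)\le S$ for every $y$ whenever $c$ is uniform on a cube of side $2\gamma$ in $I^m$. Then $\mathbb E\,B(F)=O(Nr\phi S)$.*

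**Proof.** Again $\mathbb E\,C\le r(1+2\phi N)$. Apply Lemma 3 to $\Psi$ multiplied by the indicator of $c\in I^m$. At the price of a constant factor, we may assume $c=\tilde c+\zeta^0$ as in Step 1. Fix $\tilde c$, and use Lemma 5 with $d=1$, $\Gamma=g$ and

$$
Z_y(\beta)=\{\tilde c\cdot x:\ x\in P_y,\ w\cdot x+v\cdot y\le\beta\}.
$$

Since $|\zeta^0\cdot x|<\delta/2$, every active vector is a candidate. The candidate set has expected size $O(Nr\phi)$ and is independent of $\zeta^0$.

The number $B(F_y)$ does not depend on $g$. The part of the cube around $\tilde c$ that lies in $I^m$ is contained in a cube of the same size inside $I^m$. Hence every candidate contributes at most $S$ in expectation. $\square$

**Corollary 1** *Consider a network with $\nu$ nodes, $m$ arcs, no parallel or opposite arcs, and arbitrary capacities in $(0,1]$. Let the unit costs and the fixed charges be independent, $\phi$-smooth and in $[0,1]$. Then the least cost of a source-sink flow, as a function of its value, has $O(\nu m^5\phi^2)$ break points in expectation.*

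**Proof.** Let $y$ select the open arcs. Take the negative total cost as the profit and the negative flow value as the cost in (1). If the unit costs are independent with densities at most $\phi'$ on $[0,1]$, the successive shortest path algorithm makes $O(\nu m\phi')$ augmentations in expectation, for arbitrary capacities [15]. Each augmentation traces one linear segment of the cost function of a slice. So Theorem 3 applies with $r=m$, $\phi'=1/(2\gamma)=2m^2\phi$ and $S=O(\nu m^3\phi)$. $\square$

## 5 Example

We now show the limits of Theorem 2. The example is a deformed cube in the manner of Klee and Minty [16] and Murty [10]. Its dual iterates a tent-shaped map, as in [17], and this makes it insensitive to errors of constant size in the objectives.

Let $k\ge2$ and $m=2k+1$. Consider $x\ge0$ together with

$$
\begin{aligned}
x_{2l-1}+32x_{2l}+4x_{2l+1}&\le\rho_{2l-1}, && l=1,\dots,k,\\
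x_{2l}+2x_{2l+1}&\le\rho_{2l}, && l=1,\dots,k,\\
x_m&\le\rho_m .
\end{aligned}\tag{5}
$$

We write this as $Tx\le\rho$ and assume

$$
\rho_1\le1,\qquad \rho_i\ge40\rho_{i+1}\ \ (i<m),\qquad\rho_m>0.\tag{6}
$$

The upper bounds $x\le\mathbf 1$ are then redundant. The objectives are only required to satisfy

$$
c\in[\tfrac34,1]^m,\qquad w_1\in[\tfrac12,1],\qquad w_j\in[0,\tfrac18]\ \ (j\ge2).\tag{7}
$$

**Lemma 7** *Under (6) and (7), the function $t\mapsto\max\{c\cdot x:\ w\cdot x\le t,\ Tx\le\rho,\ x\ge0\}$ has at least $2^{k-1}-1$ pieces with distinct positive slopes.*

**Proof.** For $\lambda\in[0,2]$, let $W(\lambda)$ be the maximum of $(c-\lambda w)\cdot x$ over (5). Put $\kappa=c-\lambda w$, so that $\kappa_j\in[\frac12,1]$ for $j\ge2$. With $z^+=\max\{z,0\}$, define

$$
\pi_1=\kappa_1^+,\qquad \pi_{2l}=(\kappa_{2l}-32\pi_{2l-1})^+,\qquad \pi_{2l+1}=(\kappa_{2l+1}-2\pi_{2l}-4\pi_{2l-1})^+ .
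$$

This is a feasible dual solution that depends continuously on $\lambda$.

For $i=m,\dots,1$, set $x_i=0$ if $\pi_i=0$, and otherwise choose $x_i$ so that row $i$ is tight. Inductively $0\le x_i\le\rho_i$, because the other terms in row $i$ add up to at most $36\rho_{i+1}<\rho_i$. The resulting point is feasible and complementary to $\pi$. Hence both solutions are optimal.

Call an interval a *sweep* of $\pi_j$ if $\pi_j=0$ at one end and $\pi_j\ge\frac14$ at the other. The interval $[0,2]$ is a sweep of $\pi_1$. In any sweep of $\pi_{2l-1}$, the following hold.

- At the end where $\pi_{2l-1}=0$, we have $\pi_{2l}\ge\frac12$ and thus $\pi_{2l+1}=0$.
- At the end where $\pi_{2l-1}\ge\frac14$, we also have $\pi_{2l+1}=0$.
- At an intermediate point with $\pi_{2l-1}=\frac1{32}$, we have $\pi_{2l}=0$ and $\pi_{2l+1}\ge\frac38$.

So the interval splits into two sweeps of $\pi_{2l+1}$. By induction, there are $2^{k-1}$ points with $\pi_m>0$, and any two consecutive ones are separated by a point with $\pi_m=0$.

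Let $\lambda_1<\lambda_2<\lambda_3$ be such a triple. If the convex function $W$ were affine on $[\lambda_1,\lambda_3]$, the solution constructed for $\lambda_2$ would be optimal for $\lambda_1$ as well. But this solution leaves row $m$ slack, whereas $\pi_m(\lambda_1)>0$.

Hence $W$ has a kink at some $\lambda\in(\lambda_1,\lambda_3)$. Two points of different cost are optimal for this $\lambda$, and the segment between them gives a piece of slope $\lambda$. $\square$

**Theorem 4** *There are families of instances of (1), with $q\le N$, linear $h$, and profits and costs in $[-1,1]$, which have the following properties. In each case, all entries of $b,c,g,w,v$ that are not declared fixed are independent and $8$-smooth.*

*(a) The vector $b$ is fixed, and $B(F)=2^{\Omega(N)}$ always.*

*(b) The costs are fixed, and $B(F)=2^{\Omega(\sqrt{N/\log N})}$ with probability at least $1/2$. The same is possible with the profits fixed instead.*

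*(c) None of these vectors is fixed, and $\mathbb E\,[B(F)^{17}]=2^{\Omega(\sqrt N)}$.*

**Proof.** Throughout, $M=T/32$ and $u(y)=\mathbf 1$. Unless stated otherwise, $c$ and $w$ are uniform in the ranges (7), and $g$ and $v$ are uniform on $[0,1]^r$.

(a) Use no binary variables, set $b_i=40^{-i}/32$, and apply Lemma 7.

For the other two parts, let each $b_i$ be uniform on $[0,1)$. For an integer $L\ge7$, put $\varepsilon_i=2^{-iL-5}$. Give row $i$ its own binary variables, with

$$
h_i(y)=\sum_{s=1}^{iL+5}2^{-s}y_{i,s}.
$$

Thus $N=\Theta(m^2L)$. Let $y^*$ consist of the leading binary digits of the $b_i$, so that $h_i(y^*)=\varepsilon_i\lfloor b_i/\varepsilon_i\rfloor$.

Since $M\ge0$, every feasible $y$ satisfies $h(y)\le h(y^*)$. For feasible $y\ne y^*$, it follows that

$$
\sum_ih_i(y)\le\sum_ih_i(y^*)-\varepsilon_m.\tag{8}
$$

The slice of $y^*$ is (5) with $\rho_i=32(b_i-h_i(y^*))$. These numbers are uniform on $[0,2^{-iL})$ and independent of each other and of $y^*$. Condition (6) holds if $\rho_i\ge40\cdot2^{-(i+1)L}$ for all $i$. This event has probability

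$$
(1-40\cdot2^{-L})^m.\tag{9}
$$

(b) Let $Y=\{0,1\}^r$, and let $L$ be the least integer with $2^L\ge80m$. Then (9) is at least $1/2$. Take the fixed cost function $\frac12\varepsilon_mx_1-\sum_ih_i(y)$, and put $t^*=-\sum_ih_i(y^*)$.

All points of the slice of $y^*$ have costs in $[t^*,t^*+\varepsilon_m/2]$. By (8), all other feasible solutions cost at least $t^*+\varepsilon_m$. So $F=F_{y^*}$ on $[t^*,t^*+\varepsilon_m)$. Up to an affine change of the axes, $F_{y^*}$ is the function of Lemma 7 with $w=(1,0,\dots,0)$. This gives $2^{k-1}-1$ pieces, while $N=O(k^2\log k)$.

These pieces are nondominated segments with distinct slopes. They remain so if the pair (profit, cost) is replaced by (−cost, −profit), which proves the second statement.

(c) Let $L=7$. Then (9) is at least $2^{-m}$. The sum $\sum_ih_i(y^*)$ is a multiple of $\varepsilon_m$ in $[0,m)$, so it takes some value $\sigma$ with probability at least $\varepsilon_m/m$. Let $Y=\{y:\sum_ih_i(y)=\sigma\}$.

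When the sum equals $\sigma$, the vector $y^*$ is the only feasible one, by (8). Hence $B(F)\ge2^{k-1}-1$ with probability at least $2^{-m}\varepsilon_m/m=2^{-16k-13}/m$. Therefore $\mathbb E\,[B(F)^{17}]\ge2^{k-O(\log k)}$, while $N=O(k^2)$. $\square$

## 6 Concluding Remarks

Under the perturbations of Theorem 2, the Bellman function of every bounded mixed 0-1 program of the form (1) has a polynomial expected number of pieces. The same holds for its nondominated set. Random profits alone are enough for the investment problem and for fixed-charge flows, but not in general.

Theorems 2 and 3 bound the size of $F$ and do not make problem (1) easy to solve. They give fast algorithms where a recursion builds $F$ from functions of the same kind, as the GrA does.

We do not expect our exponents to be optimal. The order of the first moment that can be superpolynomial lies between 2 and 17. It is also open whether a polynomial expected bound holds for three objectives. Our proof uses two objectives in an essential way, since it releases only one right-hand side at a time.
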